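# Near-Minimax Federated Submodel Optimization for Every Pattern of Hot and Cold Features

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated submodel optimization, each client's loss depends only on the parameters of the features that it holds. Ding et al. showed that FedSubAvg approaches stationarity at the rate $O(\sqrt{N/(n_{\min}KT)})$, where $K$ of $N$ clients take part in each round, $T$ counts iterations, and $n_{\min}$ clients hold the coldest feature. We determine, up to a logarithm, what should replace $N/n_{\min}$ for every assignment of features to clients. The answer is the value $\Gamma\le N/n_{\min}$ of an explicit convex program. We give an algorithm with one momentum coefficient per client–feature pair, whose rate has leading term $O(\sqrt{\Gamma/(KT)})$ without bounded gradients or bounded heterogeneity. For every assignment and all large $T$, no randomized algorithm improves this rate by more than an $O(\log N)$ factor. There are assignments with $\Gamma<4$ and $N/n_{\min}=N$ on which FedSubAvg needs $\Omega(N^{1/3})$ times as many rounds as the new algorithm, whatever its constant learning rate.

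## 1 Introduction

Recommendation and language models contain large embedding tables. In federated learning (FL), a client touches only a few of their rows and trains the corresponding *submodel* [2]. Ding et al. [1] observed that uniform averaging slows the training of cold features. Their algorithm FedSubAvg multiplies the update of feature $m$ by $N/n_m$, where $n_m$ clients hold that feature. Their Theorem 3 bounds the average squared preconditioned gradient norm by
$$
\frac{2\Delta}{\gamma T}+\frac{2\gamma L\sigma^2}{n_{\min}}+\frac{4N\gamma^2I^2G^2L^2}{n_{\min}}+\frac{2\gamma NI^2G^2L}{n_{\min}K}. \tag{1}
$$
Here $\gamma$ is the learning rate, $I$ the number of local iterations, $\Delta$ the initial gap, and $L$ the smoothness constant. The constants $\sigma^2$ and $G^2$ bound the variance and second moment of the stochastic gradients. For every $\gamma$, (1) is at least $4IG\sqrt{NL\Delta/(n_{\min}KT)}$.

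One line of related work removes $G$ for dense models. SCAFFOLD [3] uses control variates. SCAFFOLD-M [4] adds momentum and attains $O(\sqrt{L\Delta\sigma^2/(KT)}+(1+N^{2/3}/K)L\Delta/R)$ in $R=T/I$ rounds. A second line exploits sparsity through the minimum coverage of a parameter [5, 6], the maximum number of holders of a feature [7], or token frequencies [8]. A third line proves non-convex lower bounds [9, 10, 11], but without a prescribed assignment of features to clients.

These results leave open how hard a *given* assignment is. A single item seen by a single user makes $N/n_{\min}=N$. Applying a dense method to the preconditioned objective does not settle the question either. Its guarantee involves the variance of the preconditioned gradients, whose average over clients can be $\chi\sigma^2$, with $\chi$ defined in (2) below. We show that even $\chi$ can be polynomially too large.

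The reason is that a client with a small share in a feature changes that feature's gradient slowly, so its noise can be averaged for a long time. Our algorithm, federated submodel momentum (FedSubMom), chooses all averaging times jointly. It combines control variates [12, 3] with momentum as in [4]. Closest in spirit is the work of Dorn et al. [13], who use client-specific windows to track a drifting convex objective and prove a lower bound by grouping clients into dyadic time scales. Their drift rates are inputs. Here the drift is caused by the algorithm's own steps and passes between clients through shared features.

Our results are the following.

- **FedSubAvg is governed by $\chi$.** We replace $N/n_{\min}$ by $\chi$ in (1), and show that FedSubAvg cannot avoid this factor (Theorem 1).
- **FedSubMom is governed by $\Gamma\le\chi$.** Its leading term is $O(\sigma\sqrt{\Gamma L\Delta/(KT)})$ (Theorem 2). The ratio $\chi/\Gamma$ can be of order $N^{1/3}$.
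- **$\Gamma$ is necessary for every assignment.** For large $T$, this term is optimal among all randomized algorithms up to a factor $O(\log 2N)$ (Theorem 3).

## 2 Problem Formulation

**Optimization Objective.** The model $X=(X_1,\dots,X_M)$ has one block of arbitrary dimension for each feature. Dense layers count as a feature held by everyone. Client $i$ holds a nonempty set $S(i)\subseteq[M]$, and we minimize
$$f(X)=\frac1N\sum_{i=1}^N f_i(X_{S(i)}).$$
Local vectors are padded with zeros. The initial model satisfies $f(X^1)-\inf f\le\Delta$.

**Feature Pattern and Stationarity.** Let $E_m=\{i:m\in S(i)\}$ and $n_m=|E_m|\ge1$. We call $(E_m)_m$ the *pattern*. Let $D$ multiply block $m$ by $N/n_m$, and write $\langle g,h\rangle_D=g^\top Dh$ and $\|g\|_D^2=\langle g,g\rangle_D$. As in [1], stationarity is measured by $\|\nabla f(X)\|_D^2$.

**Access Model.** In round $r$, a cohort $\mathcal C_r$ of $K$ distinct clients is drawn uniformly and independently of the past. Each member answers up to $I$ stochastic gradient queries, using fresh randomness each time. An algorithm knows the pattern and the problem constants. It may choose its queries and output arbitrarily from all earlier answers and its own randomness. We set $p=K/N$ and $T=IR$.

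**Two Pattern Constants.** Let $\nu_i=\min_{m\in S(i)}n_m$, and define
$$\chi=\sum_{i=1}^N\frac1{\nu_i}, \tag{2}$$
$$
\Gamma=\min_{a,b>0}\Big\{\sum_{i=1}^N\frac1{\sqrt{a_ib_i}}\ :\ \sum_{i\in E_m}a_i\le n_m^3,\ \ \sum_{i\in E_m}b_i\le n_m\ \text{ for all }m\Big\}. \tag{3}
$$
Program (3) is convex. Its minimum is attained, because the feasible set is bounded and the objective diverges when a variable tends to zero. The point $a_i=\nu_i^2$, $b_i=1$ is feasible. By Jensen's inequality, the clients of any one $E_m$ contribute at least $1$ to the objective. Hence
$$1\le\Gamma\le\chi\le N/n_{\min}.$$

## 3 Algorithm Design

### 3.1 Feature Heat Does Not Determine Difficulty

**Example 1.** Let $N=s^3$ and $n=s^2$ for an integer $s\ge2$. Everyone holds the dense layers. There are $n$ heavy users. Each of the other $N-n$ users, called light, holds one item that it shares with exactly the heavy users. One light user also holds a private item. Then
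$$N/n_{\min}=N,\qquad \chi=1+\frac{N-1}{n+1}\ge\frac{N^{1/3}}2,\qquad \Gamma<4.$$
For the last inequality, take $b_i=1$ for everyone. Take $a_i=n^2/2$ for heavy users, $a_i=1$ for the owner of the private item, and $a_i=n^3/2=N^2/2$ for the other light users. This point is feasible and has value at most $1+2\sqrt2$.

Almost all of $\chi$ comes from the light users when $s$ is large. Yet each of them supplies only one of the $n+1$ gradients averaged for its shared item. It can therefore use a much longer memory than a heavy user of the same item.

### 3.2 Federated Submodel Momentum

Let $(a,b)$ solve (3), and put
$$a_i'=a_i+\nu_i^2,\qquad b_i'=b_i+1,\qquad w_i=(a_i'b_i')^{-1/2}.$$
Then
$$
\sum_{i\in E_m}a_i'\le2n_m^3,\qquad \sum_{i\in E_m}b_i'\le2n_m,\qquad \sum_iw_i\le\Gamma,\qquad w_i\le\frac1{n_{\min}}. \tag{4}
$$

**Algorithm 1 (FedSubMom).** Given $\gamma$, set $\theta=8\gamma L$ and $\theta_{im}=\min\{1,\theta n_mw_i\}$.

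*Warm-up.* For $R$ rounds, each selected client draws $I$ gradients at $X^1$. Let $c_i^1=h_i^0$ be the mean of all gradients drawn by client $i$, or $0$ if it was never selected.

*Training.* For $r=1,\dots,R$:

1. Each $i\in\mathcal C_r$ downloads $X^r_{S(i)}$ and uploads the mean $g_i^r$ of $I$ stochastic gradients at that point.
2. For $i\in\mathcal C_r$, the server sets $\tilde g_i^r=c_i^r+(g_i^r-c_i^r)/p$ and $c_i^{r+1}=g_i^r$. For the other clients it sets $\tilde g_i^r=c_i^{r+1}=c_i^r$.
3. For all $i$ and $m\in S(i)$, it sets $h_{im}^r=(1-\theta_{im})h_{im}^{r-1}+\theta_{im}\tilde g_{im}^r$.
4. For all $m$, it sets $X_m^{r+1}=X_m^r-\frac{\gamma}{n_m}\sum_{i\in E_m}h_{im}^r$.

*Output.* Return $X^r$ for a uniformly random $r\in[R]$.

The algorithm uses $2R$ rounds and never requires full participation. A selected client communicates as much, and draws as many gradients, as in FedSubAvg. The server maintains two submodel-sized vectors per client.

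## 4 Theoretical Analysis

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Bounded Variance).** A query to client $i$ at $X$ returns a vector $g$ supported on $S(i)$, with $\mathbb Eg=\nabla f_i(X)$ and $\mathbb E\|g-\nabla f_i(X)\|^2\le\sigma^2$.

**Assumption 3 (Bounded Gradient Norm).** This vector satisfies $\mathbb E\|g\|^2\le G^2$.

These are the properties used in the proof of (1). We need Assumption 3 only for Theorem 1(i).

### 4.1 FedSubAvg and the Constant $\chi$

In FedSubAvg, each $i\in\mathcal C_r$ takes $I$ SGD steps from $X^r_{S(i)}$ with learning rate $\gamma$. The server averages the $K$ displacements, multiplies the result by $D$, and adds it to $X^r$. For either algorithm, write
$$\mathrm{Err}=\frac1R\sum_{r=1}^R\mathbb E\|\nabla f(X^r)\|_D^2.$$

**Theorem 1.** *Fix any pattern.*

*(i) Under Assumptions 1–3, FedSubAvg with any $\gamma>0$ satisfies*
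$$\mathrm{Err}\le\frac{2\Delta}{\gamma T}+\gamma^2I^2G^2L^2+\frac{\gamma\chi IG^2L}{K}.$$

*(ii) Let $L,\Delta,\sigma>0$, $R\ge2$ and $T\ge\chi\sigma^2/(KL\Delta)$. For every $\gamma>0$, there is a quadratic instance satisfying Assumptions 1 and 2 on which FedSubAvg has*
$$\mathrm{Err}\ge\frac1{12}\sqrt{\frac{\chi L\Delta\sigma^2}{KT}}.$$

*Proof.* See Appendix A.

Part (i) concerns the server's iterates and is termwise no larger than (1) at every horizon. Part (ii) shows that going below $\chi$ requires a different algorithm.

### 4.2 Convergence Guarantee for FedSubMom

**Theorem 2.** *Let Assumptions 1 and 2 hold, and put $G_0^2=\frac1N\sum_i\|\nabla f_i(X^1)\|^2$. If $\gamma L\le\min\{1/2,\ p\,n_{\min}^{1/3}/8\}$, then FedSubMom satisfies*
$$
\mathrm{Err}\le\frac{2\Delta}{\gamma R}+\frac{120\gamma L\Gamma\sigma^2}{KI}+\frac{6\chi\sigma^2}{KT}+6G_0^2e^{-KR/N}.
$$
*With the best admissible $\gamma$,*
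$$
\mathrm{Err}\le31\sqrt{\frac{\Gamma L\Delta\sigma^2}{KT}}+\Big(4+\frac{16N}{Kn_{\min}^{1/3}}\Big)\frac{L\Delta}R+\frac{6\chi\sigma^2}{KT}+6G_0^2e^{-KR/N}. \tag{5}
$$

*Proof.* See Appendix B.

The leading term improves on (1) by a factor of order $I(G/\sigma)\sqrt{N/(n_{\min}\Gamma)}$. In Example 1 it does not depend on $N$. There, by Theorem 1(ii), FedSubAvg needs $\Omega(N^{1/3})$ times as many rounds in the worst case to reach a small target error. For a dense model, $\Gamma=1$ and $n_{\min}=N$, and the first two terms of (5) are those of SCAFFOLD-M. The last two terms come from the warm-up.

### 4.3 A Lower Bound for Every Pattern

**Theorem 3.** *There is a universal $c>0$ with the following property. Fix any pattern, any $K\le N$ and $I$, and any $L,\Delta,\sigma>0$. Suppose that*
$$
N\le\Lambda:=\sqrt{\frac{KTL\Delta}{\Gamma\sigma^2}}\le\frac{cKR}{N\log(4NR)}, \tag{6}
$$
*which holds for all large $R$. For sufficiently large block dimensions, every randomized $R$-round algorithm has an instance with this pattern, satisfying Assumptions 1 and 2, on which its output obeys*
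$$\mathbb E\|\nabla f(\hat X)\|_D^2\ge\frac{c}{\log(2N)}\sqrt{\frac{\Gamma L\Delta\sigma^2}{KT}}.$$
*The instance also satisfies Assumption 3, with $G$ depending only on the pattern, $L$, $\Delta$ and $\sigma$.*

*Proof.* See Appendix C.

Thus, for each pattern and large $R$, the minimax error is $\sqrt{\Gamma L\Delta\sigma^2/(KT)}$ up to a factor $O(\log 2N)$. The lower bound covers local steps, adaptive learning rates and unlimited memory.

## 5 Conclusion

The leading stochastic cost of a feature pattern is described by program (3). Its primal solution gives the momentum coefficients of FedSubMom, and its dual solution gives a hard instance. We have not determined whether the logarithmic gap can be closed, and we do not claim that the lower-order terms of (5) are optimal.

## A Proof of Theorem 1

### A.1 Key Lemma

**Lemma 1.**

*(a) If $v_i$ is supported on $S(i)$, then $\|\frac1N\sum_iv_i\|_D^2\le\frac1N\sum_i\|v_i\|^2$. For any $v$, $\frac1N\sum_i\|v_{S(i)}\|^2=\|v\|_{D^{-1}}^2$.*

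*(b) Under Assumption 1, $f(X-\eta Dh)\le f(X)-\eta\langle\nabla f(X),h\rangle_D+\frac{L\eta^2}2\|h\|_D^2$.*

*(c) If $V_1,\dots,V_N$ and a uniform cohort $\mathcal C$ are independent, then*
$$\mathbb E\Big\|\frac1N\sum_i\Big(\frac{\mathbf 1_{i\in\mathcal C}}pV_i-\mathbb EV_i\Big)\Big\|_D^2\le\frac1K\sum_i\sum_m\frac{\mathbb E\|V_{im}\|^2}{n_m}.$$

*Proof.* Part (a) is Cauchy–Schwarz in each block, and counting. For (b), average the smoothness inequalities of the $f_i$ and use (a).

For (c), let $\bar V_i=\mathbb EV_i$ and let $\bar V$ be their mean. The sum over $i$ splits into the uncorrelated parts $\sum_i\mathbf 1_{i\in\mathcal C}(V_i-\bar V_i)/p$ and $\sum_i(\mathbf 1_{i\in\mathcal C}/p-1)\bar V_i$. The first has second moment $\frac1p\sum_i\mathbb E\|V_i-\bar V_i\|_D^2$. The second vanishes if $K=N$. Otherwise its second moment is
$$\frac{N-K}{p(N-1)}\sum_i\|\bar V_i-\bar V\|_D^2\le\frac1p\sum_i\|\bar V_i\|_D^2.$$
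Add the two bounds and divide by $N^2$. ∎

### A.2 Completing the Proof

**Part (i).** Put $\eta=\gamma I$. Lemma 1(a) gives $\|\nabla f\|_D^2\le G^2$, which settles the case $\eta L>1$. Assume $\eta L\le1$ and condition on $X^r$.

Let $V_i$ be the mean of the $I$ gradients that client $i$ would draw if selected. Then $X^{r+1}=X^r-\eta Dh$ with $h=\frac1K\sum_{i\in\mathcal C_r}V_i$. Write $\bar h=\mathbb Eh$. Lemma 1(c) gives $\mathbb E\|h-\bar h\|_D^2\le\chi G^2/K$. Each local iterate is within mean squared distance $\eta^2G^2$ of $X^r_{S(i)}$, so Lemma 1(a) gives $\|\bar h-\nabla f(X^r)\|_D^2\le L^2\eta^2G^2$.

Apply Lemma 1(b) and the identity $2\langle x,y\rangle=\|x\|^2+\|y\|^2-\|x-y\|^2$. The coefficient of $\|\bar h\|_D^2$ is nonpositive, so
$$\mathbb Ef(X^{r+1})\le f(X^r)-\frac\eta2\|\nabla f(X^r)\|_D^2+\frac{\eta^3L^2G^2}2+\frac{L\eta^2\chi G^2}{2K}.$$
Summing over $r$ proves (i).

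**Part (ii).** Take scalar blocks and $f_i=\frac\mu2\|X_{S(i)}\|^2$ with $0<\mu\le L$. Choose $X^1$ with $\|X^1\|_{D^{-1}}^2=2\Delta/\mu$. Client $i$ adds a fair $\pm\sigma$ noise to one feature with $n_m=\nu_i$.

Let $q=1-\gamma\mu$. A round multiplies each coordinate by a cohort-dependent factor of mean $q^I$. It then adds conditionally centered noise whose expected squared $D^{-1}$-norm is $\frac{\gamma^2\chi\sigma^2}K\sum_{j=0}^{I-1}q^{2j}$. Since $\|\nabla f(X)\|_D^2=\mu^2\|X\|_{D^{-1}}^2$, Jensen's inequality and induction give
$$
\mathbb E\|\nabla f(X^{r+1})\|_D^2\ge2\mu\Delta\,q^{2rI}+\frac{\gamma^2\mu^2\chi\sigma^2}K\sum_{j=0}^{rI-1}q^{2j}. \tag{7}
$$

Set $\varepsilon=\sqrt{\chi L\Delta\sigma^2/(KT)}\le L\Delta$ and $\gamma_*=\Delta/(\varepsilon T)$. If $\gamma\le\gamma_*$, take $\mu=\varepsilon/(2\Delta)$. Then $q^{2rI}\ge(1-\frac1{2T})^{2T}\ge\frac14$ for $r\le R$, so (7) is at least $\varepsilon/4$.

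If $\gamma>\gamma_*$, take $\mu=L$. Then $x=\gamma L\ge1/T$. For $r\ge R/2$, the quantity $x^2\sum_{j<rI}(1-x)^{2j}$ is at least $x$ when $x\ge1$, and at least $\frac x2(1-e^{-xT})\ge\frac x4$ when $x<1$. So (7) is at least $\gamma_*L\chi\sigma^2/(4K)=\varepsilon/4$. This covers $\lfloor R/2\rfloor\ge R/3$ of the $R$ iterates. ∎

## B Proof of Theorem 2

### B.1 Additional Notations

Set $X^0=X^1$, and imagine that $g_i^r$ is drawn for every client. Define
$$h^r=\frac1N\sum_ih_i^r,\qquad \mathcal S=\sum_{r=1}^R\mathbb E\|h^r\|_D^2,$$
$$\delta_i^r=\nabla f_i(X^r)-\nabla f_i(X^{r-1}),\qquad e_i^r=h_i^r-\nabla f_i(X^r).$$
All second moments are finite by induction, and $X^{r+1}=X^r-\gamma Dh^r$. Let $\Theta_i$ multiply block $m$ by $\theta_{im}$. Then
$$e_i^r=(1-\Theta_i)(e_i^{r-1}-\delta_i^r)+\Theta_i\big(\tilde g_i^r-\nabla f_i(X^r)\big).$$
Unrolling gives $h^r-\nabla f(X^r)=A_1^r-A_2^r+A_3^r$, where
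$$A_1^r=\frac1N\sum_i(1-\Theta_i)^re_i^0,\qquad A_2^r=\frac1N\sum_i\sum_{t=1}^r(1-\Theta_i)^{r-t+1}\delta_i^t,$$
$$A_3^r=\sum_{t=1}^r\frac1N\sum_i(1-\Theta_i)^{r-t}\Theta_i\big(\tilde g_i^t-\nabla f_i(X^t)\big).$$

### B.2 Key Lemmas

**Lemma 2.** $\mathbb E\|A_1^r\|_D^2\le2\chi\sigma^2/(KT)+G_0^2e^{-pR}$.

*Proof.* Condition on the warm-up cohorts, and let $k_i$ count the selections of client $i$. The errors $e_i^0$ with $k_i\ge1$ are independent and centered, with variance at most $\sigma^2/(Ik_i)$. The others equal $-\nabla f_i(X^1)$. Applying Lemma 1(a) to the latter, the conditional second moment is at most
$$\frac1N\sum_{k_i\ge1}\frac{\sigma^2}{\nu_iIk_i}+\frac1N\sum_{k_i=0}\|\nabla f_i(X^1)\|^2.$$
Since $k_i$ is binomial, $\mathbb P(k_i=0)\le e^{-pR}$ and $\mathbb E[\mathbf 1_{k_i\ge1}/k_i]\le2\mathbb E[1/(k_i+1)]\le2/(pR)$. ∎

**Lemma 3.** $\sum_r\mathbb E\|A_2^r\|_D^2\le\mathcal S/16$.

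*Proof.* Let $v_{im}^r=\sum_{t\le r}(1-\theta_{im})^{r-t+1}\delta_{im}^t$. The kernel sums to $(1-\theta_{im})/\theta_{im}\le1/(\theta n_mw_i)$. Young's convolution inequality therefore gives
$$\sum_r\|v_{im}^r\|^2\le\frac{a_i'b_i'}{\theta^2n_m^2}\sum_t\|\delta_{im}^t\|^2.$$
By Cauchy–Schwarz and the first inequality in (4),
$$\|A_2^r\|_D^2=\frac1N\sum_m\frac1{n_m}\Big\|\sum_{i\in E_m}v_{im}^r\Big\|^2\le\frac2N\sum_m\sum_{i\in E_m}\frac{n_m^2}{a_i'}\|v_{im}^r\|^2.$$
Combine these bounds, then use smoothness and the second inequality in (4):
$$\sum_r\|A_2^r\|_D^2\le\frac2{N\theta^2}\sum_{t,i}b_i'\|\delta_i^t\|^2\le\frac{4L^2}{\theta^2}\sum_t\|X^t-X^{t-1}\|_{D^{-1}}^2\le\frac{4L^2\gamma^2}{\theta^2}\sum_r\|h^r\|_D^2.$$
The last coefficient equals $1/16$. ∎

**Lemma 4.** $\sum_r\mathbb E\|A_3^r\|_D^2\le\frac{5\theta\Gamma R\sigma^2}{KI}+RG_0^2e^{-pR}+\frac3{32}\mathcal S$.

*Proof.* The terms of $A_3^r$ indexed by $t$ are martingale differences. Apply Lemma 1(c), conditionally on the past, to $V_i=(1-\Theta_i)^{r-t}\Theta_i(g_i^t-c_i^t)$. Because $\sum_{j\ge0}(1-\theta_{im})^{2j}\theta_{im}^2\le\theta_{im}\le\theta n_mw_i$, we get
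$$
\sum_r\mathbb E\|A_3^r\|_D^2\le\frac\theta K\sum_iw_i\sum_{t=1}^R\Big(\frac{\sigma^2}I+u_i^t\Big),\qquad u_i^t:=\mathbb E\|c_i^t-\nabla f_i(X^t)\|^2. \tag{8}
$$
The update of $c_i$ gives $\mathbb E\|c_i^{t+1}-\nabla f_i(X^t)\|^2\le(1-p)u_i^t+p\sigma^2/I$. Using $\|x+y\|^2\le(1+\frac p2)\|x\|^2+(1+\frac2p)\|y\|^2$, we obtain
$$u_i^{t+1}\le\Big(1-\frac p2\Big)u_i^t+\frac{3p\sigma^2}{2I}+\frac3p\mathbb E\|\delta_i^{t+1}\|^2.$$
Also $u_i^1\le\sigma^2/I+e^{-pR}\|\nabla f_i(X^1)\|^2$. Unrolling bounds the inner sum in (8) by
$$\frac{5R\sigma^2}I+Re^{-pR}\|\nabla f_i(X^1)\|^2+\frac6{p^2}\sum_t\mathbb E\|\delta_i^t\|^2.$$
By Lemma 1(a), $\frac1N\sum_{i,t}\mathbb E\|\delta_i^t\|^2\le\gamma^2L^2\mathcal S$. With the last two inequalities in (4), the right side of (8) is at most
$$\frac{5\theta\Gamma R\sigma^2}{KI}+\frac\theta{pn_{\min}}RG_0^2e^{-pR}+\frac{6\theta^3}{64p^3n_{\min}}\mathcal S.$$
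Finally use $\theta\le p\,n_{\min}^{1/3}$. ∎

### B.3 Completing the Proof

Lemma 1(b) and $\gamma L\le1/2$ give
$$f(X^{r+1})\le f(X^r)-\frac\gamma2\|\nabla f(X^r)\|_D^2-\frac\gamma4\|h^r\|_D^2+\frac\gamma2\|h^r-\nabla f(X^r)\|_D^2.$$
Hence
$$R\cdot\mathrm{Err}\le\frac{2\Delta}\gamma-\frac{\mathcal S}2+3\sum_r\sum_{j=1}^3\mathbb E\|A_j^r\|_D^2.$$
Insert Lemmas 2–4. The coefficient of $\mathcal S$ is $-\frac12+\frac{15}{32}<0$, which proves the first bound. For (5), take the smaller of the largest admissible $\gamma$ and $\sqrt{KI\Delta/(60L\Gamma\sigma^2R)}$. ∎

## C Proof of Theorem 3

### C.1 Proof Sketch

We use a chain of hidden directions [9] and put the noise on its newest stage [10]. The noise is Gaussian, as in the zeroth-order construction of [14]. Each stage consists of *drivers*, whose movement creates a gradient, and *signals*, on which that gradient is masked by noise. The dual of (3) distributes both over the features.

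A client may see only part of a stage, so it cannot test whether the stage is finished. We show that local tests suffice, using an energy function for threshold dynamics [15, 16]. Time scales are treated in dyadic classes, as in [13].

Below, $C$ and $c'$ denote positive universal constants that may change between occurrences. We take $X^1=0$.

### C.2 Additional Notations

**Dual weights.** Let $(a,b)$ solve (3), and put $\omega_i=1/(\Gamma\sqrt{a_ib_i})$, so that $\sum_i\omega_i=1$. Divide each constraint by its right side, and write the KKT multipliers as $\Gamma\alpha_m/2$ and $\Gamma\beta_m/2$. For $k,m\in S(i)$, define
$$P_{im}=\alpha_ma_i/n_m^3,\qquad Q_{ik}=\beta_kb_i/n_k.$$
Stationarity and complementary slackness give
$$\sum_mP_{im}=\sum_kQ_{ik}=\omega_i,\qquad\sum_iP_{im}=\alpha_m,\qquad\sum_iQ_{ik}=\beta_k.$$
Thus $\Pi_{ikm}=Q_{ik}P_{im}/\omega_i$ is a probability distribution on triples, with marginals $\omega,\beta,\alpha$. We ignore triples of zero mass. With $\tau_{im}=\sqrt{a_ib_i}/n_m$ and $\lambda_{im}=\tau_{im}/b_i$, we have
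$$
Q_{ik}\lambda_{im}=\tau_{im}\frac{\beta_k}{n_k},\qquad\frac{P_{im}}{\lambda_{im}}=\tau_{im}\frac{\alpha_m}{n_m},\qquad n_m\omega_i=\frac1{\Gamma\tau_{im}}. \tag{9}
$$

**Classes.** Triples with $b_i<1/4$ have mass at most $\sum_k\beta_k/4=1/4$. If $\lambda_{im}<1/2$, then $P_{im}\le\alpha_mb_i/(4n_m)$, so these triples also have mass at most $1/4$. Discard both kinds.

The remaining triples satisfy $1/8\le\tau_{im}\le n_m\le N$. Partition them into $J\le4+\log_2N$ nonempty classes of the form $\tau\le\tau_{im}<2\tau$, with $\tau$ a power of two. The masses of the classes sum to at least $1/2$.

Until Section C.4, fix one class, with scale $\tau$ and mass $W$. While some occurring second index $k$ has marginal mass below $W\beta_k/4$, or some occurring third index $m$ has marginal mass below $W\alpha_m/4$, delete the triples having that index in that position. At most $W/2$ is deleted. Call the remaining set $\mathcal T$.

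**Nodes.** For constants $C_2\ge1$ and $c_0>0$ chosen later, set
$$H=\lceil C_2\Lambda/\tau\rceil,\qquad A=c_0N\Delta/H.$$
Since $\tau\le N\le\Lambda$, we have $C_2\Lambda\le H\tau\le2C_2\Lambda$.

Each stage $t\in[H]$ has a driver node for every second index $k$ of $\mathcal T$, and a signal node for every third index $m$. For a node $v$, let $n_v$ be the number of holders of its feature and $\mu_v$ its marginal mass in $\mathcal T$. Let $\pi_v=\beta_k$ for a driver and $\pi_v=\alpha_m$ for a signal. Then
$$W\pi_v/4\le\mu_v\le\pi_v. \tag{10}$$
Each node owns $d$ separate coordinates $Z_v$ in its feature's block. For a constant $C_0$ chosen later, write
$$Z_v=\ell_vz_v,\qquad\ell_v^2=\frac{C_0A\tau\pi_v}{Ln_v}.$$
Let $\hat z_v=z_v/\|z_v\|$, with $\hat 0=0$. Each node also has a hidden unit vector $u_v\in\mathbb R^d$. These vectors are independent and uniform.

**The objective.** Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Define
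$$\phi(x)=\int_0^x(1-\Psi(|y|))\,dy,\qquad s_\lambda(x)=4\lambda\,\phi\big(x/(4\lambda)\big),$$
$$\psi=\|\Psi'\|_\infty\ge2,\qquad C_1=16+64\psi(1+\psi),\qquad\rho=1+16(1+\psi)(2+\psi C_1),$$
$$\eta_v=\langle u_v,z_v\rangle,\qquad\xi_v=\eta_v\big(1-\Psi(\|z_v\|/(2\rho))\big).$$
Then $\|\nabla\xi_v\|\le1+\psi$ and $|\xi_v|\le2\rho|\langle u_v,\hat z_v\rangle|$. If $\|z_v\|\le\rho$, then $\xi_v=\eta_v$ and $\nabla\xi_v=u_v$.

Put $\bar\lambda=\max\{1,\max_{\mathcal T}\lambda_{im}\}$ and $\rho'=\rho+4\bar\lambda$. Let $\mathrm{hub}(z)=\max_{0\le x\le\rho'}(x\|z\|-x^2/2)$. Its gradient is the projection $\bar z$ of $z$ onto the ball of radius $\rho'$.

Consider $(i,k,m)\in\mathcal T$ and a stage $t$. Let $v$ be driver $k$ of stage $t$, and let $v^-$ and $v^+$ be signal $m$ of stages $t-1$ and $t$. With $\lambda=\lambda_{im}$, and with $\xi_{v^-}=1$ when $t=1$, set
$$\Phi_{ikm}^t=-16\Big[\xi_v-\frac{1+\phi(\lambda\xi_v)}\lambda\big(1-\Psi(\xi_{v^-})\big)+\Psi(\xi_v)\,s_\lambda(\eta_{v^+})\Big].$$
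The loss of client $i$ is
$$f_i=A\sum_{t=1}^H\ \sum_{k,m:(i,k,m)\in\mathcal T}\Pi_{ikm}\Phi_{ikm}^t+A\sum_{v\text{ with feature in }S(i)}\frac{\mu_v}{n_v}\mathrm{hub}(z_v).$$
It depends only on $X_{S(i)}$.

**Residuals.** Let $\mathsf E_v$ average, with weights $\Pi_{ikm}/\mu_v$, over the triples of $\mathcal T$ that make up $\mu_v$. Each such triple gives $v$ a predecessor $v^-$ and a successor $v^+$ in the alternating sequence of drivers and signals. Differentiation gives $\nabla_{z_v}f=\frac AN\mu_ve_v$. For a driver,
$$
e_v=\bar z_v-16B_v\nabla\xi_v,\qquad B_v=\mathsf E_v\big[1-\phi'(\lambda\xi_v)(1-\Psi(\xi_{v^-}))+\Psi'(\xi_v)s_\lambda(\eta_{v^+})\big]. \tag{11}
$$
For a signal,
$$
e_v=\bar z_v-16\,\mathsf E_v\big[\Psi(\xi_{v^-})s_\lambda'(\eta_v)\big]u_v-16\,\mathsf E_v\Big[\frac{1+\phi(\lambda\xi_{v^+})}\lambda\Big]\Psi'(\xi_v)\nabla\xi_v, \tag{12}
$$
where the last term is absent in stage $H$. In particular, $\|e_v-\bar z_v\|\le C_1$ for every signal.

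**The oracle.** For a node whose feature is in $S(i)$, the chain rule gives
$$
\nabla_{Z_v}f_i=\frac{A\mu_v}{\ell_vn_v}\bar z_v+\kappa_vu_v+\kappa_v'\hat z_v, \tag{13}
$$
with scalars $\kappa_v,\kappa_v'$ bounded independently of $d$. For a signal with feature $m$, we have $\kappa_v=0$ unless $(i,m)$ occurs in $\mathcal T$ as a first and third index. In that case $|\kappa_v|\le\bar\kappa_{im}:=C_1AP_{im}/\ell_v$.

The oracle returns (13) after two modifications.

1. It rounds every scalar $\kappa_v,\kappa'_v$, independently and without bias, to an adjacent point of a grid $\epsilon\mathbb Z$. Grid points are left fixed. We choose $\epsilon>0$, independently of $d$, below every $\bar\kappa_{im}$ and so small that the total rounding variance is at most $\sigma^2/(2J)$.
2. It finds the largest stage, if any, containing a signal with nonzero rounded $\kappa_v$. To every signal $m$ of that stage with $(i,m)$ occurring in $\mathcal T$, it adds independent noise $\mathcal N(0,\sigma_{im}^2\mathrm{Id}/d)$, where $\sigma_{im}^2=\sigma^2P_{im}/(2\omega_i)$.

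This oracle is unbiased.

### C.3 Key Lemmas

**Lemma 5.** *For suitable universal $C_0$ and $c_0$, each $\nabla f_i$ is $L$-Lipschitz and $f(0)-\inf f\le W\Delta$. Moreover, $\|\nabla f_i\|^2$ is at most $L\Delta$ times a constant depending only on the pattern.*

*Proof.* The function $\xi_v$ and its first two derivatives are universally bounded, and $\lambda\ge1/2$. The value, gradient and Hessian of $(1+\phi(\lambda\xi_v))/\lambda$ are therefore $O(1/\lambda)$, $O(1)$ and $O(\lambda)$. Those of $s_\lambda(\eta_{v^+})$ are $O(\lambda)$, $O(1)$ and $O(1/\lambda)$.

By the product rule and $2xy\le\lambda x^2+y^2/\lambda$, the second derivative of $\Phi_{ikm}^t$ in a direction $\zeta$ of the $z$ variables has absolute value at most
$$C\big(\lambda\|\zeta_v\|^2+\lambda^{-1}\|\zeta_{v^-}\|^2+\lambda^{-1}\|\zeta_{v^+}\|^2\big).$$
By (9), sums within $\mathcal T$ satisfy $\sum_m\Pi_{ikm}\lambda_{im}\le2\tau\beta_k/n_k$ and $\sum_k\Pi_{ikm}/\lambda_{im}\le2\tau\alpha_m/n_m$. So the second derivative of the first part of $f_i$ has absolute value at most
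$$CA\tau\sum_v\frac{\pi_v}{n_v}\|\zeta_v\|^2=\frac{CL}{C_0}\sum_v\|\ell_v\zeta_v\|^2.$$
In the $Z$ variables, the gradient of the second part has Lipschitz constant at most $\max_vA\mu_v/(n_v\ell_v^2)\le8L/C_0$. A large $C_0$ gives the first claim.

Next,
$$f=\frac AN\sum_t\sum_{\mathcal T}\Pi_{ikm}\big[\Phi_{ikm}^t+\mathrm{hub}(z_v)+\mathrm{hub}(z_{v^+})\big].$$
Each bracket is at most $C$ at the origin. It is at least $-C$ everywhere, because $\Phi_{ikm}^t\ge-C-16\|z_{v^+}\|$ and $\mathrm{hub}(z)\ge16\|z\|-128$. The gap is thus at most $CAWH/N=Cc_0W\Delta$, and a small $c_0$ gives the second claim.

Finally, there are at most $2MH$ nodes. Each contributes at most a pattern-dependent multiple of $AL$ to $\|\nabla f_i\|^2$, and $AH=c_0N\Delta$. ∎

Call a node *active* if $\xi_v\ge1$.

**Lemma 6.** *At any point where no signal of stage $H$ is active, $\|\nabla f\|_D^2\ge c'W^2L\Delta/(H\tau)$.*

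*Proof.* *Step 1.* We first show that every signal satisfies
$$-\|e_v\|\le s_\lambda(\eta_v)\le C_1+\|e_v\|\qquad(0<\lambda\le\bar\lambda). \tag{14}$$
If $\|z_v\|>\rho'$, then $\|e_v\|\ge\rho'-C_1\ge4\bar\lambda\ge|s_\lambda(\eta_v)|$. Otherwise $\bar z_v=z_v$, so $|\eta_v|\le C_1+\|e_v\|$. If also $\eta_v<0$, then $\Psi'(\xi_v)=0$, and (12) gives $\langle u_v,e_v\rangle\le\eta_v$. Since $s_\lambda(\eta_v)$ lies between $0$ and $\eta_v$, (14) follows.

*Step 2.* Call $v$ *defective* if $\|e_v\|>1$, or if it is a driver with $\psi\,\mathsf E_v\|e_{v^+}\|>1/8$. By Markov's and Jensen's inequalities,
$$\sum_{v\text{ defective}}\mu_v\le(1+64\psi^2)\sum_v\mu_v\|e_v\|^2. \tag{15}$$
We claim that a non-defective node is active whenever its active predecessors have $\mathsf E_v$-weight at least $1/4$.

For a driver, (11) and (14) give $\frac14-\frac18\le B_v\le2+\psi C_1$. Hence $\|\bar z_v\|\le\rho$, so $z_v=\bar z_v$ and $\nabla\xi_v=u_v$. The inner product of (11) with $u_v$ gives $\xi_v\ge16B_v-1\ge1$.

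For a signal, $\|\bar z_v\|\le C_1+1\le\rho$, so again $z_v=\bar z_v$, $\xi_v=\eta_v$ and $\nabla\xi_v=u_v$. Both subtracted terms in (12) are then nonnegative multiples of $u_v$, so $\eta_v\ge-1$. If $\eta_v<1$, then $s_\lambda'(\eta_v)=1$ because $\lambda\ge1/2$. Now (12) gives $\eta_v\ge16/4-1$, a contradiction. This proves the claim.

*Step 3.* Number the driver and signal layers $1,\dots,2H$ in order. Identify each layer with one side of the weighted bipartite graph whose edge $(k,m)$ has weight $\sum_{i:(i,k,m)\in\mathcal T}\Pi_{ikm}$. Write $\Pi(U,U')$ for the weight between two sets, and let $F_l$ be the defective set of layer $l$.

Set $F_{2H+1}=U_{-1}=U_0=\emptyset$. For $0\le l\le2H$ and $v$ on the side of layer $l+1$, define
$$g_l(v)=\tfrac34\mu_v-\Pi(\{v\},U_l),\qquad U_{l+1}=F_{l+1}\cup\{v:g_l(v)<0\}.$$
By Step 2 and induction, $U_l$ contains every inactive node of layer $l\le2H$. Thus $U_{2H}$ is an entire side, and so is $U_{2H+1}$.

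Consider the energy
$$\mathcal E_l=\tfrac34\big(\mu(U_l)+\mu(U_{l-1})\big)-\Pi(U_l,U_{l-1}).$$
We have $\mathcal E_0=0$ and $\mathcal E_{2H+1}=\Pi(\mathcal T)/2\ge W/4$. The set $\{g_l<0\}$ minimizes $\sum_{v\in U}g_l(v)$ over $U$, so
$$\mathcal E_{l+1}-\mathcal E_l=\sum_{v\in U_{l+1}}g_l(v)-\sum_{v\in U_{l-1}}g_l(v)\le\mu(F_{l+1}).$$
The defective nodes therefore have total mass at least $W/4$. By (10) and (15),
$$\|\nabla f\|_D^2=\frac{LA}{C_0N\tau}\sum_v\frac{\mu_v^2}{\pi_v}\|e_v\|^2\ge\frac{LAW^2}{16C_0(1+64\psi^2)N\tau}.$$
Substituting $A$ finishes the proof. ∎

**Lemma 7.** *Let $C_2$ be a large universal constant, and let $c$ in (6) be small enough. For all large $d$ and every algorithm, with probability at least $1/2$ no signal of stage $H$ is active at the output.*

*Proof.* *Step 1: epochs.* Since $H\le16C_2\Lambda$, condition (6) with $c\le1/(48C_2)$ gives $H\le pR/(3\log(4NR))$. Grant the algorithm $H$ epochs of $R'=\lceil R/H\rceil\le2R/H$ rounds each, and assume that it uses all its queries. Treat its output as one more, unanswered, query in epoch $H$.

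By the Chernoff bound, with probability at least $1-NHe^{-pR'/3}\ge3/4$, no client is selected more than $2pR'$ times in any epoch. Fix such cohorts and fix the algorithm's random seed. Each client then answers at most $4pT/H$ queries per epoch.

Put $\delta=1/(4\rho)$. By (9),
$$\frac{(2\bar\kappa_{im})^2}{\sigma_{im}^2}\le\frac{CAL}{\tau^2\Gamma\sigma^2}\cdot\frac{P_{im}}{\alpha_m}.$$
Since $\sum_iP_{im}=\alpha_m$, a large $C_2$ ensures that, for every signal feature $m$,
$$
\frac{4pT}H\sum_{i:(i,m)\text{ occurs in }\mathcal T}\frac{(2\bar\kappa_{im})^2}{\sigma_{im}^2}\le\frac{C\Lambda^2}{(H\tau)^2}\le\frac{\delta^2}4. \tag{16}
$$

*Step 2: records.* Call a query in epoch $t$ *legal* if

- $|\langle u_v,\hat z_v\rangle|\le\delta$ for all signals of stage $t$, and
- $|\langle u_v,\hat z_v\rangle|\le\delta/\bar\lambda$ for all nodes of later stages.

At a legal query, $\Psi(\xi_v)=\Psi'(\xi_v)=0$ for all these nodes, and $\phi'(\lambda\xi_v)=1$ for the drivers among them. The contribution of each triple to the non-regularizer terms of (11) and (12) then vanishes at stages beyond $t$. So $\kappa_v=\kappa_v'=0$ at those stages.

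A *record* lists the client and the rounded scalars for an initial segment of the queries. Call it *admissible* if it respects the query budgets and the bounds on the scalars, and has no nonzero scalar beyond stage $t$ in any epoch $t$. In particular, a rounded signal coefficient has absolute value at most $2\bar\kappa_{im}$, and is zero if $(i,m)$ does not occur in $\mathcal T$. The record preceding the first illegal query is admissible. The number of admissible records is finite and independent of $d$.

For a fixed admissible record, define a *replay*. In it, the oracle uses the recorded clients and scalars regardless of the queries, together with the true hidden vectors and the same standard Gaussian draws. If the real run produces this record, its next query equals the next query of the replay. By a union bound, it suffices to show that the latter is illegal with probability tending to zero as $d\to\infty$, uniformly over algorithms.

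*Step 3: one replay.* Let that query belong to epoch $t$. We use the cap bound $\mathbb P(|\langle u,z\rangle|>x)\le2e^{-dx^2/2}$, valid for a uniform unit vector $u\in\mathbb R^d$ and a fixed unit vector $z$ [17, Lemma 2.2].

Hidden vectors of stages beyond $t$ do not enter the replay. Each therefore violates legality with probability at most $2e^{-d\delta^2/(2\bar\lambda^2)}$.

Now let $v$ be signal $m$ of stage $t$. Whenever its recorded coefficient $\tilde\kappa_j$ is nonzero, query $j$ is in epoch $t$ and the noise is placed on stage $t$. So $u_v$ enters the replay only through observations
$$\tilde\kappa_ju_v+\mathcal N(0,\sigma_{i_jm}^2\mathrm{Id}/d),$$
where the clients $i_j$ and the coefficients are fixed. By (16), $\Sigma:=\sum_j\tilde\kappa_j^2/\sigma_{i_jm}^2\le\delta^2/4$.

Let $\mathbb Q$ be the law obtained by setting the means of these observations to zero. Under $\mathbb Q$, the query is independent of $u_v$. The Gaussian likelihood ratio has second moment $e^{d\Sigma}$ under $\mathbb Q$. Cauchy–Schwarz gives
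$$\mathbb P\big(|\langle u_v,\hat z_v\rangle|>\delta\big)\le\big(2e^{-d\delta^2/2}e^{d\Sigma}\big)^{1/2}\le\sqrt2\,e^{-d\delta^2/8}.$$

Summing over nodes and records, all queries are legal with conditional probability at least $2/3$ once $d$ is large. The unconditional probability is at least $1/2$. A legal output has $|\xi_v|\le1/2$ at every signal of stage $H$. ∎

### C.4 Completing the Proof

Build the instances of the $J$ classes on disjoint coordinates, with independent hidden vectors and oracles, and add them. Give a dummy coordinate to any unused feature. Let $W_1,\dots,W_J$ be the masses of the classes.

By Lemma 5, Assumption 1 holds and the initial gap is at most $\sum_jW_j\Delta\le\Delta$. Each pair $(i,m)$ occurs in at most one class, so the variance of client $i$'s oracle is at most
$$J\cdot\frac{\sigma^2}{2J}+\sum_m\frac{\sigma^2P_{im}}{2\omega_i}=\sigma^2.$$
This is Assumption 2. Together with the last claim of Lemma 5, it gives Assumption 3 with the stated dependence of $G$.

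An algorithm for the sum is also an algorithm for any one class, since it can simulate the others. Squared gradient norms add over disjoint coordinates. Lemmas 6 and 7, with $H\tau\le2C_2\Lambda$ and $\sum_jW_j\ge1/2$, give
$$\mathbb E\|\nabla f(\hat X)\|_D^2\ge c'\,\frac{L\Delta}\Lambda\sum_{j=1}^JW_j^2\ge\frac{c'}{4J}\sqrt{\frac{\Gamma L\Delta\sigma^2}{KT}}.$$
This expectation includes the hidden vectors, so some fixed choice of them satisfies the same bound. Since $J\le4+\log_2N$, Theorem 3 follows. ∎
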